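# OPTIMAL RECOVERY OF THE EXTREMUM MULTIFUNCTION FROM FRONTS AND EPIDERIVATIVES IN MULTI-OBJECTIVE PARAMETRIC CONVEX DISCRETE OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a convex discrete optimal control problem with linear state equations, compact initial and control sets, $s$ objectives and $m$ parameters. The problem is assumed to be feasible, with costs in $[0,1]$, on the parameter ball of radius 3. We ask at how many nominal parameters the Pareto front and its generalized Clarke epiderivatives must be known in order to determine all fronts over the unit ball, up to $\varepsilon$-dominance. The worst-case number has exact order $\varepsilon^{-(2m+s-1)/4}$ if $s\le 2m$, order $(\varepsilon\log(1/\varepsilon))^{-m}$ if $s=2m+1$, and order $\varepsilon^{-m}$ if $s\ge 2m+2$. The constants depend only on $m$ and $s$. A randomized sandwich procedure attains these orders in expectation. The lower bounds hold for linear costs and polyhedral constraints, and for every method that uses only local information.

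*2020 Mathematics Subject Classification.* Primary: 49K40, 90C29; Secondary: 49J53, 52A27, 93C55.

*Key words and phrases.* Multi-objective convex discrete optimal control, extremum multifunction, generalized Clarke epiderivative, sensitivity analysis, optimal recovery, Macbeath region.

## 1. Introduction

A main purpose of sensitivity analysis is to solve a problem at a few nominal parameters and to predict the outcome at all the others. For one convex objective, the possible gain is known. A bounded convex value function of $m$ parameters is determined to accuracy $\varepsilon$, away from the boundary of its domain, by its values and subgradients at $O(\varepsilon^{-m/2})$ points. A grid based on Lipschitz continuity alone needs about $\varepsilon^{-m}$ points. The exponent $m/2$ goes back to Dudley [10] and to Bronshtein and Ivanov [6]. Adaptive choices of the points were analyzed by Rote [17] and Kamenev [14].

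With several objectives, the value function is replaced by the extremum multifunction, which assigns to each parameter its Pareto front. Its contingent derivatives in convex problems were studied by Tanino [20], Shi [19], and Kuk, Tanino and Tanaka [15]. Chuong and Yao [9] computed its generalized Clarke epiderivative, a notion due to Chen [8]. More recent work treats Lipschitz moduli of fronts in linear problems [7] and second-order sensitivity of efficient solutions [5].

For convex discrete optimal control, An and Toan [2] computed the subdifferential of the scalar value function. Toan [21] then obtained a formula for the generalized Clarke epiderivative in the multi-objective case. That paper is our starting point.

These results concern one nominal parameter. They do not say how many nominal parameters are needed to recover the whole multifunction. The classical theorems, applied to the epigraph, place this number between $\varepsilon^{-m/2}$ and $\min\{\varepsilon^{-m},\varepsilon^{-(m+s-1)/2}\}$. Thus they show a gain over a grid only when $s\le m$. We know of no earlier determination of the order for any $s\ge2$.

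In this paper we determine the order for all $m$ and $s$. We consider convex problems with compact initial and control sets that are feasible, with normalized costs, on a ball three times as large as the ball of interest. The worst-case number of nominal parameters is, up to constants depending only on $m$ and $s$,

$$
n(\varepsilon)=
\begin{cases}
\varepsilon^{-(2m+s-1)/4}, & s\le 2m,\\
\big(\varepsilon\log(1/\varepsilon)\big)^{-m}, & s=2m+1,\\
\varepsilon^{-m}, & s\ge 2m+2.
\end{cases}
\tag{1}
$$

So sensitivity information improves on the order of a grid, in the worst case, exactly when $s\le 2m+1$. The bounds do not depend on the horizon or on the dimensions of the states and controls. No differentiability of the costs is assumed. We count nominal parameters, and not the work needed to compute one front.

Several ingredients have a history. Lemmas 3.1 and 3.2 adapt the technique of Macbeath regions [12]. Counting these regions by volume through polarity, and treating large and small ones differently, are ideas from [3, 4]. Refinement where the gap is largest is the rule used in [14, 17]. Pavlica and Zajíček [16] related segments on convex surfaces to questions of Morse–Sard type, and our lower bound uses a Cantor-type construction in the spirit of Whitney [22]. Altaf and Csörnyei [1] studied embeddings that do not shrink distances, and the moduli of continuity that allow an image of positive measure. Lemma 3.3 is a finite statement of this kind, and we claim no novelty for its case $m=1$. The main difficulty here is that one set of nominal parameters must serve all scalarizations at once.

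Section 2 states the problem and collects auxiliary facts. Section 3 proves the upper bound for a parametric convex programming problem. Section 4 applies it to the control problem, proves the matching lower bound, and gives an example.

## 2. Problem formulation and auxiliary results

Throughout, $m,s\ge1$, $d=s-1$, and $e=(1,\dots,1)\in\mathbb R^s$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^m$, and $|D|$ for the Lebesgue measure of $D$. The letters $c,C$ denote positive constants that depend only on $m$ and $s$ and may change from line to line. The relation $\alpha\asymp\beta$ means $c\beta\le\alpha\le C\beta$.

### 2.1. Control problem

As in [21], we seek a path $x=(x_0,\dots,x_N)$ and a control $u=(u_0,\dots,u_{N-1})$ that minimize, in the Pareto sense, the vector $f=(f^1,\dots,f^s)$ with

$$
f^i(x,u,w)=\sum_{k=0}^{N-1}h^i_k(x_k,u_k,w_k)+h^i_N(x_N),
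\tag{2}
$$

subject to

$$
x_{k+1}=A_kx_k+B_ku_k+T_kw_k\qquad(k=0,\dots,N-1),
\tag{3}
$$

$$
x_0\in C_0,\qquad x_N\in C_N,\qquad u_k\in\Omega_k\qquad(k=0,\dots,N-1).
\tag{4}
$$

All spaces are finite-dimensional. The maps $A_k,B_k,T_k$ are linear, the functions $h_k^i$ are finite and convex, and the sets $C_0,C_N,\Omega_k$ are closed and convex. The parameter $w=(w_0,\dots,w_{N-1})$ ranges over an $m$-dimensional linear space of disturbance sequences, which we identify with $\mathbb R^m$.

### 2.2. Reduction to a parametric programming problem

Put $z=(x,u)$. Then (3) reads $Mz=Tw$ with linear maps $M,T$, and (4) reads $z\in K$ with $K$ closed and convex. The problem becomes

$$
\operatorname{Min} f(z,w)\quad\text{subject to}\quad Mz=Tw,\ z\in K,
\tag{5}
$$

where each $f^i$ is finite and convex. For $D\subset\mathbb R^s$, let $\operatorname{Min}D$ be the set of $y\in D$ with $(y-\mathbb R^s_+)\cap D=\{y\}$. Define

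$$
F(w)=\{f(z,w):Mz=Tw,\ z\in K\},\qquad \mathcal F(w)=\operatorname{Min}F(w),\qquad F_+(w)=F(w)+\mathbb R^s_+ .
$$

We call $\mathcal F$ the *extremum multifunction*. The graph of $F_+$ is convex.

Fronts are compared by $\varepsilon$-dominance, that is, by the pseudometric

$$
\operatorname{dist}_+(D,D')=\inf\{t\ge0: D+te\subset D'+\mathbb R^s_+,\ \ D'+te\subset D+\mathbb R^s_+\}.
$$

Until the end of Section 3 we assume:

**(H)** For every $w\in3\mathbb B$, the set $F(w)$ is a nonempty compact subset of $[0,1]^s$.

Then $F_+(w)=\mathcal F(w)+\mathbb R^s_+$ on $3\mathbb B$. Let $\Lambda=\{\lambda\in\mathbb R^s_+:\langle\lambda,e\rangle=1\}$, and let $\Lambda_+$ be the set of its strictly positive elements. For $\lambda\in\Lambda$, the function

$$
v(\lambda,w)=\min\{\langle\lambda,y\rangle:y\in F(w)\}
$$

is convex in $w\in 3\mathbb B$ and takes values in $[0,1]$. Hence it is 1-Lipschitz on $2\mathbb B$, and its subgradients there have norm at most 1.

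A point $y\in F(w)$ is *properly efficient* if $\langle\lambda,y\rangle=v(\lambda,w)$ for some $\lambda\in\Lambda_+$. Such points belong to $\mathcal F(w)$.

### 2.3. Some facts from variational analysis and convex geometry

Let $\operatorname{epi}\mathcal F=\{(w,y):y\in\mathcal F(w)+\mathbb R^s_+\}$. The *generalized Clarke epiderivative* at a point $(\bar w,\bar y)$ with $\bar y\in\mathcal F(\bar w)$ is

$$
D^C\mathcal F(\bar w,\bar y)(h)=\operatorname{Min}\{y:(h,y)\in T^C(\operatorname{epi}\mathcal F;(\bar w,\bar y))\},
$$

where $T^C$ is the Clarke tangent cone. The part of $\operatorname{epi}\mathcal F$ over $3\mathbb B$ is convex. So, for $\bar w\in2\mathbb B$, the cone $T^C$ is the closed cone generated by this part translated by $-(\bar w,\bar y)$. We use only this definition, so the hypotheses of [21, Theorem 4.1] are not needed.

**Lemma 2.1.** *Let $\bar w\in2\mathbb B$, $\lambda\in\Lambda_+$ and $\bar y\in F(\bar w)$ satisfy $\langle\lambda,\bar y\rangle=v(\lambda,\bar w)$. Let $p$ be a subgradient of $v(\lambda,\cdot)$ at $\bar w$. Then, for $w\in3\mathbb B$,*

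$$
F_+(w)\subset \bar y+D^C\mathcal F(\bar w,\bar y)(w-\bar w)+\mathbb R^s_+\subset\{y:\langle\lambda,y\rangle\ge v(\lambda,\bar w)+\langle p,w-\bar w\rangle\}.
$$

*Proof.* The set $\Pi=\{y:(w-\bar w,y)\in T^C\}$ is closed and contains $F_+(w)-\bar y$. By the subgradient inequality, it lies in the half-space $\langle\lambda,y\rangle\ge\langle p,w-\bar w\rangle$. This gives the second inclusion.

Since $\lambda$ is strictly positive, $\Pi\cap(y-\mathbb R^s_+)$ is compact for each $y\in\Pi$. A minimizer of $\langle\lambda,\cdot\rangle$ on this set belongs to $\operatorname{Min}\Pi$. Thus $\Pi\subset\operatorname{Min}\Pi+\mathbb R^s_+$, which gives the first inclusion. ∎

We shall use three classical results.

First, let $\phi:\mathbb R^m\to\mathbb R$ be convex and $t>0$. The approximate subdifferential

$$
\partial_t\phi(w)=\{p:\phi(w+h)\ge\phi(w)+\langle p,h\rangle-t\ \text{ for all }h\}
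$$

is nonempty, compact and convex, and by [13, Chapter XI],

$$
\max_{p\in\partial_t\phi(w)}\langle p,h\rangle=\inf_{\alpha>0}\frac{\phi(w+\alpha h)-\phi(w)+t}{\alpha}.
\tag{6}
$$

Second, for $d\ge2$, every compactly supported Lipschitz function $\varphi$ on $\mathbb R^d$ satisfies the Sobolev inequality $\|\varphi\|_{L^{d/(d-1)}}\le C\|\nabla\varphi\|_{L^1}$; see [11].

Third, a *convex body* is a compact convex set with nonempty interior. By John's theorem [18], every convex body $D\subset\mathbb R^m$ contains an ellipsoid whose $m$-fold dilate about its center contains $D$. Consequently,

$$
|D|\,|(D-D)^\circ|\asymp1,
\tag{7}
$$

where $^\circ$ denotes the polar set.

**Lemma 2.2.** *Let $D\subset\mathbb R^m$ be a convex body and $\tau\ge1$. There is a family of at most $(C\tau)^{m(m+1)}$ simplices such that every convex body $P\subset D$ with $|P|\ge|D|/\tau$ contains a member of volume at least $c|P|$.*

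*Proof.* After an affine map, $\mathbb B\subset D\subset m\mathbb B$. The John ellipsoid of $P$ has volume at least $c/\tau$ and semiaxes at most $m$. So $P$ contains a cube $p+[-2\beta,2\beta]^m$, where $\beta=c/\tau$ does not depend on $P$. Take all simplices with vertices in $m\mathbb B\cap\beta\mathbb Z^m$.

For each $q\in(P+p)/2$ we have $q+[-\beta,\beta]^m\subset P$. Hence $P'=\operatorname{conv}(P\cap\beta\mathbb Z^m)$ contains $(P+p)/2$, and $|P'|\ge2^{-m}|P|$. Choose a simplex of largest volume with vertices in $P\cap\beta\mathbb Z^m$. By maximality, all points of $P'$ have barycentric coordinates in $[-1,1]$ with respect to it. Its volume is therefore at least $c|P'|$. ∎

## 3. Recovery of the extremum multifunction in a multi-objective parametric programming problem

Let $Z=\{\bar w_1,\dots,\bar w_k\}\subset2\mathbb B$ be a nonempty set of nominal parameters. The fronts and epiderivatives at these parameters give an inner and an outer prediction:

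$$
I_Z(w)=\Big\{\sum_i\alpha_iy_i+\Big\|w-\sum_i\alpha_i\bar w_i\Big\|e:\ y_i\in\mathcal F(\bar w_i),\ \alpha_i\ge0,\ \sum_i\alpha_i=1\Big\}+\mathbb R^s_+,
$$

$$
O_Z(w)=\bigcap_{\bar w\in Z}\ \bigcap_{\bar y}\Big(\bar y+D^C\mathcal F(\bar w,\bar y)(w-\bar w)+\mathbb R^s_+\Big).
$$

Here $\bar y$ runs over the properly efficient points of $F(\bar w)$.

Replacing $\mathcal F$ by $F$ or $F_+$ does not change $I_Z(w)$, so this set is closed and convex. It is described by the inequalities $\langle\lambda,y\rangle\ge U_Z(\lambda,w)$, $\lambda\in\Lambda_+$, where

$$
U_Z(\lambda,w)=\min_\alpha\Big\{\sum_i\alpha_iv(\lambda,\bar w_i)+\Big\|w-\sum_i\alpha_i\bar w_i\Big\|\Big\}.
$$

The function $U_Z(\lambda,\cdot)$ is convex and 1-Lipschitz on $\mathbb R^m$. It majorizes $v(\lambda,\cdot)$ on $2\mathbb B$ and equals it on $Z$. Together with Lemma 2.1, this gives

$$
I_Z(w)\subset F_+(w)\subset O_Z(w)\qquad(w\in\mathbb B).
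\tag{8}
$$

Define the gaps

$$
\gamma_Z(w)=\min\{t\ge0:O_Z(w)+te\subset I_Z(w)\},\qquad \Gamma_Z=\sup_{w\in\mathbb B}\gamma_Z(w).
$$

They are finite, since for $w\in\mathbb B$ we have $U_Z(\lambda,w)\le4$ and $\langle\lambda,y\rangle\ge-3$ on $O_Z(w)$.

**Procedure.**

1. Let $Z$ consist of $\lceil n(\varepsilon)\rceil$ independent points, uniformly distributed in $2\mathbb B$.
2. While $\Gamma_Z>\varepsilon$, add to $Z$ any $w\in\mathbb B$ with $\gamma_Z(w)\ge\frac34\Gamma_Z$.

To analyze the procedure, we shall encode all scalarizations in one function $\psi(\xi,w)$ on $\mathbb R^d\times\mathbb R^m$. Write $a=(\xi,w)$ and

$$
\Delta(a;\zeta)=\psi(a+\zeta)+\psi(a-\zeta)-2\psi(a).
$$

The next lemmas apply to every finite $\psi$ with these properties:

- **(P1)** $\psi$ is convex.
- **(P2)** Each $\psi(\xi,\cdot)$ is 3-Lipschitz and tends to $+\infty$ at infinity.
- **(P3)** $\Delta(a;(\xi',0))\le\|\xi'\|^2$ for all $a$ and $\xi'$.

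For $t>0$ put

$$
S_t(a)=\{h\in\mathbb R^m:\Delta(a;(0,h))\le t\},\qquad P_t(a)=\partial_t\psi(\xi,\cdot)(w),
$$

$$
E_t(a)=\{\xi'\in\mathbb R^d:\|\xi'\|\le\sqrt t\}\times S_t(a).
$$

The function $\Delta(a;\cdot)$ is convex and even, and it vanishes at $0$. So $S_t(a)$ is a symmetric convex body, and

$$
\tfrac t6\mathbb B\subset S_t(a)\subset S_{t'}(a)\subset\tfrac{t'}{t}S_t(a)\qquad(t\le t').
\tag{9}
$$

**Lemma 3.1.** *Let $\operatorname{wid}(h)=\max\{\langle p-q,h\rangle:p,q\in P_t(a)\}$.*

*(a) If $\operatorname{wid}(h)\le t$, then $h\in S_t(a)$. If $h\in S_t(a)$, then $\operatorname{wid}(h)\le3t$. In particular, $P_t(a)$ is a convex body and $|S_t(a)|\,|P_t(a)|\asymp t^m$.*

*(b) If $\Delta(a;\zeta)\le t'$, then $P_t(a)\subset P_{2t+t'}(a+\zeta)$.*

*(c) If $b\in a+\frac18E_t(a)$, then $\frac12S_t(a)\subset S_t(b)\subset2S_t(a)$ and $P_t(b)\subset P_{3t}(a)$.*

*Proof.* (a) Subtract from $\psi(\xi,\cdot)$ a supporting affine function at $w$, and call the result $\phi$. Then $\phi\ge0=\phi(w)$, and neither $S_t(a)$ nor $\operatorname{wid}$ changes. Considering $\alpha\le1$ and $\alpha\ge1$ separately in (6), we get

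$$
\operatorname{wid}(h)\ge\min\{t,\phi(w+h)\}+\min\{t,\phi(w-h)\}.
$$

Thus $\operatorname{wid}(h)<t$ implies $h\in S_t(a)$, and the case of equality follows by closedness. Conversely, adding the inequalities that define $p,q\in P_t(a)$, at $h$ and $-h$, gives $\langle p-q,h\rangle\le\Delta(a;(0,h))+2t$. The last assertion follows from the boundedness of $S_t(a)$ and from (7).

(b) For $p\in P_t(a)$ and any $h$,

$$
\psi(a+\zeta+(0,h))+\psi(a-\zeta)\ge2\psi(a+(0,h/2))\ge2\psi(a)+\langle p,h\rangle-2t.
$$

Subtract the inequality $\psi(a+\zeta)+\psi(a-\zeta)\le2\psi(a)+t'$.

(c) Write $b=a+\zeta$. By (P3) and convexity, $\Delta(a;4\zeta)\le t$. Hence $\Delta(a;2\zeta)\le t/2$ and $\Delta(a;\zeta)\le t/4$. For any vector $\omega$,

$$
\Delta(b;\omega)\le\Delta(a;2\zeta)+\tfrac12\Delta(a;2\omega),\qquad
\Delta(a;\omega)\le\Delta(a;\zeta)+\tfrac12\Delta(b;2\omega).
\tag{10}
$$

The first inequality follows from $2\psi(b\pm\omega)\le\psi(a+2\zeta)+\psi(a\pm2\omega)$ and $3\psi(a)\le2\psi(b)+\psi(a-2\zeta)$. The second follows from $2\psi(a\pm\omega)\le\psi(b\pm2\omega)+\psi(a-\zeta)$.

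Taking $\omega=(0,h)$ in (10) gives the inclusions for $S_t$. Taking $\omega=\zeta$ gives $\Delta(b;-\zeta)\le t$, so (b) yields $P_t(b)\subset P_{3t}(a)$. ∎

Put $\Xi=[-1,2]^d\times\mathbb B$.

**Lemma 3.2.** *For $0<t\le1$ there is a finite set $\mathcal A_t\subset\Xi$ such that the sets $b+\frac18E_t(b)$, $b\in\mathcal A_t$, cover $\Xi$ and*

$$
\sum_{b\in\mathcal A_t}|S_t(b)|^{-1}\le Ct^{-m-d/2}.
$$

*Proof.* We first show that, for every $\xi$,

$$
\int_{\mathbb R^m}|P_t(\xi,w)|^2\,dw\le Ct^m.
\tag{11}
$$

Let $\phi=\psi(\xi,\cdot)$ and let $\phi^*$ be its conjugate. Put $G(w,p)=\phi(w)+\phi^*(p)-\langle p,w\rangle\ge0$. The integral in (11) is $2^m$ times the measure of

$$
\{(w,p,q):G(w,p+q)\le t,\ G(w,p-q)\le t\}.
$$

In this set $p\in\operatorname{dom}\phi^*\subset3\mathbb B$. For fixed $p$, the pair $(w,q)$ lies in the product of the convex sets

$$
V=\{w:G(w,p)\le t\},\qquad Y=\{q:\phi^*(p+q)+\phi^*(p-q)-2\phi^*(p)\le2t\}.
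$$

For $w,w'\in V$ and $q\in Y$,

$$
0\le G(w,p+q)+G(w',p-q)\le4t-\langle q,w-w'\rangle .
$$

If $V\times Y$ has positive measure, it follows that $V$ is a convex body and $Y\subset4t(V-V)^\circ$. By (7), $|V\times Y|\le Ct^m$. Integration over $p$ proves (11). By Lemma 3.1(a), we obtain

$$
\int_{\mathbb R^m}|S_t(\xi,w)|^{-2}\,dw\le Ct^{-m}.
\tag{12}
$$

Now choose a maximal set $\mathcal A_t\subset\Xi$ for which the sets $b+\frac1{40}E_t(b)$ are pairwise disjoint. It is finite by (9). For $a\in\Xi$, the set $a+\frac1{40}E_t(a)$ meets one of these sets, say the one centered at $b$. Lemma 3.1(c), used twice at a common point, gives $E_t(a)\subset4E_t(b)$. Hence $a\in b+\frac18E_t(b)$.

Each of the disjoint sets lies in $[-2,3]^d\times\mathbb R^m$ and has measure $\asymp t^{d/2}|S_t(b)|$. On it we have $|S_t(\cdot)|\asymp|S_t(b)|$. Integrating (12) over $\xi\in[-2,3]^d$ completes the proof. ∎

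The next lemma is the source of the logarithm in (1). A plain volume count gives only $CR^{2m}$.

**Lemma 3.3.** *Let $d=2m$ and $R\ge1$. Let $\nu_1,\dots,\nu_n\in\mathbb Z^m$ be distinct, and let $\xi_1,\dots,\xi_n\in\mathbb R^d$ satisfy*

$$
\|\xi_i\|\le R,\qquad\|\nu_i-\nu_l\|_\infty\le4+\|\xi_i-\xi_l\|^2\qquad\text{for all }i,l.
$$

*Then $n\le C\big(R/\log(2R)\big)^{2m}$.*

*Proof.* **Step 1: extension.** Define $\varrho:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^m$ by

$$
\varrho(\xi)=1+\min_i\|\xi-\xi_i\|,\qquad g^j(\xi)=\min_i\big(\nu_i^j+4\|\xi-\xi_i\|^2\big)\quad(j=1,\dots,m).
$$

Then $g$ is locally Lipschitz and $\|g(\xi_i)-\nu_i\|_\infty\le4$. Suppose that $i$ attains the minimum defining $g^j(\xi)$ and that $\xi_l$ is nearest to $\xi$. Then

$$
4\|\xi-\xi_i\|^2\le\nu_l^j-\nu_i^j+4\|\xi-\xi_l\|^2\le4+2\|\xi-\xi_i\|^2+6\|\xi-\xi_l\|^2 .
$$

So $\|\xi-\xi_i\|^2\le3\varrho(\xi)^2$, and $\|\nabla g^j\|\le14\varrho$ almost everywhere.

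**Step 2: kernels.** Let $\kappa_t(\nu)=(2t)^{-m}\exp(-\|\nu\|_1/t)$, a probability density on $\mathbb R^m$. There is a probability measure $\mu_t$ with

$$
\mu_t*\kappa_t=\kappa_{4t},\qquad \mu_t*\kappa_{2t}\le2^m\kappa_{4t}.
\tag{13}
$$

By taking products, it suffices to check this in dimension one. There we take $\mu_t=\frac1{16}\delta_0+\frac{15}{16}\kappa_{4t}\,d\nu$. The identity holds because $\kappa_t$ has Fourier transform $(1+t^2\omega^2)^{-1}$. The inequality holds because $\kappa_{2t}\le2\kappa_{4t}$ and

$$
\kappa_{4t}*\kappa_{2t}\le\kappa_{4t}\int\exp\big(|\nu|/(4t)\big)\kappa_{2t}(\nu)\,d\nu=2\kappa_{4t}.
$$

For $k\ge0$ put $r_k=2^{k+2}$, $t_k=r_k^2$ and $\chi_k=(1-\varrho/r_k)_+$. Define

$$
b_k(\nu)=\int\kappa_{t_k}(\nu-g(\xi))\,\chi_k(\xi)\,d\xi,\qquad
\sigma_k(\nu)=\int\kappa_{2t_k}(\nu-g(\xi))\,(\chi_{k+1}-\chi_k)(\xi)\,d\xi .
$$

Since $t_{k+1}=4t_k$ and $\chi_{k+1}\ge\chi_k$, (13) gives

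$$
b_{k+1}\ge\mu_{t_k}*(b_k+2^{-m}\sigma_k).
\tag{14}
$$

**Step 3: a gain at every scale.** Fix $\nu$ and $k$. Consider the compactly supported Lipschitz function

$$
\varphi=\exp\Big(-\frac{\|\nu-g\|_1}{2t_k}\Big)\min\{1,(3-2\varrho/r_k)_+\}.
$$

We have $0\le\varphi\le1$ and $d/(d-1)\le2$. Also $t_k^m=r_k^d$, because $d=2m$. Hence

$$
\int\varphi^{d/(d-1)}\ge\int\varphi^2\ge r_k^d\,b_k(\nu).
$$

The second factor of $\varphi$ varies only where $r_k\le\varrho\le\frac32r_k$. On the set $\{\varrho\le\frac32r_k\}$, which contains the support of $\varphi$, we have $\chi_{k+1}-\chi_k\ge\varrho/(6r_k)$. By Step 1, almost everywhere on this set,

$$
\|\nabla\varphi\|\le\frac{C\varrho}{r_k^2}\exp\Big(-\frac{\|\nu-g\|_1}{2t_k}\Big)\le Cr_k^{d-1}\kappa_{2t_k}(\nu-g)\,(\chi_{k+1}-\chi_k).
$$

The Sobolev inequality now yields $\sigma_k\ge c\,b_k^{1-1/d}$. By (14), there is a constant $c_1>0$ such that

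$$
b_{k+1}\ge\mu_{t_k}*\Phi(b_k),\qquad\text{where }\Phi(b)=b+c_1b^{1-1/d}.
\tag{15}
$$

**Step 4: iteration.** The iterates $\Phi^{(l)}$ of $\Phi$ are increasing and concave on $[0,\infty)$. By (15) and Jensen's inequality,

$$
\int\Phi^{(l)}(b_{k+1})\,d\nu\ge\int\Phi^{(l+1)}(b_k)\,d\nu .
$$

Let $L=\lceil\log_2(2R)\rceil$. Since $r_L\le16R$, we obtain

$$
\int\Phi^{(L)}(b_0)\,d\nu\le\int b_L\,d\nu=\int\chi_L\,d\xi\le CR^d.
$$

On the unit ball around $\xi_i$ we have $\chi_0\ge\frac12$ and $\|g-\nu_i\|\le C$. Hence $b_0\ge c_2>0$ on each of the $n$ nonoverlapping unit cubes centered at the points $\nu_i$. For $b\ge c_2$,

$$
\Phi(b)^{1/d}=b^{1/d}\big(1+c_1b^{-1/d}\big)^{1/d}\ge b^{1/d}+c.
$$

So $\Phi^{(L)}(b_0)\ge(cL)^d$ on these cubes, and $n(cL)^d\le CR^d$. ∎

**Lemma 3.4.** *There is a constant $c_0>0$, depending only on $m$ and $s$, with the following property. For $0<\eta\le\frac12$ there are finite families $\mathcal H_0,\mathcal H_1,\dots$ of convex bodies in $\mathbb R^m$ such that*

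$$
\sum_{H\in\mathcal H_j}|H|^{-1}\le C(j+2)^{4m}\,n(\eta)^2\qquad(j\ge0),
\tag{16}
$$

*and for every $a=(\xi,w)\in\Xi$ there are $j$ and $H\in\mathcal H_j$ with*

$$
w\in H\subset w+\tfrac12S_\eta(a),\qquad|\tfrac12S_\eta(a)|\ge c_02^j|H|.
\tag{17}
$$

*Proof.* If $d\ne2m$, we take $\mathcal H_j=\emptyset$ for $j\ge1$.

*Case $d>2m$.* Let $\mathcal H_0$ consist of the cubes of diameter $\eta/12$ in a fixed grid that meet $\mathbb B$. Then (16) is clear, and (17) follows from (9).

*Case $d<2m$.* Let $\mathcal H_0$ consist of the sets $w_b+\frac18S_\eta(b)$, where $b=(\xi_b,w_b)\in\mathcal A_\eta$. Lemma 3.2 gives (16). If $a\in b+\frac18E_\eta(b)$, then Lemma 3.1(c) shows that the corresponding set $H$ satisfies

$$
w\in H\subset w+\tfrac14S_\eta(b)\subset w+\tfrac12S_\eta(a).
$$

*Case $d=2m$.* The shape of $P_t(a)$ varies with both $t$ and $a$. We first find, for each $a$, a range of scales on which it is stable. Put

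$$
t_j=\eta^{1/(j+1)},\qquad\omega_j(a)=t_j^{-m}|S_{t_j}(a)|.
$$

By (9), the sequence $\omega_j(a)$ is nonincreasing and bounded away from zero. Let $j$ be the first index with $\omega_{j+1}(a)\ge\frac12\omega_j(a)$. Then

$$
\omega_0(a)\ge2^j\omega_j(a).
\tag{18}
$$

Write $t=t_j$ and $t'=t_{j+1}$. Choose $b=(\xi_b,w_b)\in\mathcal A_{t'}$ with $a\in b+\frac18E_{t'}(b)$. By Lemma 3.1 and (9), we have $P_t(a)\subset P_{t'}(a)\subset P_{3t'}(b)$ and

$$
|P_t(a)|\asymp\frac1{\omega_j(a)}\asymp\frac1{\omega_{j+1}(a)}\asymp\frac{(t')^m}{|S_{t'}(b)|}\asymp|P_{3t'}(b)|.
\tag{19}
$$

By Lemma 2.2, $P_t(a)$ contains a simplex $\Sigma=\operatorname{conv}\{p_0,\dots,p_m\}$ with $|\Sigma|\asymp|P_t(a)|$. It belongs to a list of at most $C$ simplices that depends only on $(j,b)$. We assign $a$ to the triple $(j,b,\Sigma)$.

Fix a triple to which some point is assigned. Define an invertible linear map $J$ of $\mathbb R^m$ by $(Jh)_i=\langle p_i-p_0,h\rangle$.

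Suppose that $(\xi,w)$ and $(\xi',w')$ are both assigned to this triple. Every vertex of $\Sigma$ lies in $P_t(\xi',w')$. By (P3) and Lemma 3.1(b), it also lies in $P_{2t+\|\xi-\xi'\|^2}(\xi',w)$. Adding the defining inequalities for two vertices gives

$$
\|Jw-Jw'\|_\infty\le3t+\|\xi-\xi'\|^2.
$$

For each value of the integer vector $\nu=\lfloor Jw/t\rfloor$, select one assigned point $(\xi,w)$. Apply Lemma 3.3 to these vectors and to the points $(\xi-\xi_b)/\sqrt t$, with $R=\sqrt{t'/t}$. Since

$$
\log(t'/t)=\frac{\log(1/\eta)}{(j+1)(j+2)},
$$

the points $Jw$ lie in at most $C(t'/t)^m(j+2)^{4m}\log^{-2m}(1/\eta)$ cubes of side $t$.

Now take a grid of cubes $Q$ of side $c_3\eta$, where $c_3\le1$ is a small constant. Put into $\mathcal H_j$ every set $H=J^{-1}Q$ that contains the $w$-component of an assigned point. The triple contributes at most $C(t'/\eta)^m(j+2)^{4m}\log^{-2m}(1/\eta)$ sets. By (19), for every assigned point $a$, each of them has volume

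$$
|H|\asymp\eta^m/|\Sigma|\asymp\eta^m\omega_j(a)\asymp(\eta/t')^m|S_{t'}(b)|.
\tag{20}
$$

Summing over the triples with index $j$ and using Lemma 3.2, we find

$$
\sum_{H\in\mathcal H_j}\frac1{|H|}\le\frac{C(j+2)^{4m}}{(\eta\log(1/\eta))^{2m}}\,(t')^{2m}\sum_{b\in\mathcal A_{t'}}\frac1{|S_{t'}(b)|}\le C(j+2)^{4m}n(\eta)^2 .
$$

It remains to verify (17) for an assigned point $a=(\xi,w)$ and a set $H\ni w$ of its triple. The volume inequality follows from (18) and (20).

For the inclusion, note that replacing one vertex of $\Sigma$ by a point of $P_t(a)$ produces a simplex of volume at most $|P_t(a)|\le C|\Sigma|$. So the barycentric coordinates of the points of $P_t(a)$ are bounded by $C$ in absolute value. Since $P_\eta(a)\subset P_t(a)$, it follows that

$$
\langle p-q,h\rangle\le C\|Jh\|_\infty\qquad(p,q\in P_\eta(a)),
$$

with $C$ independent of $c_3$. For $h\in H-w$ and $c_3$ small enough, the right side is at most $\eta/2$. Lemma 3.1(a) then gives $2h\in S_\eta(a)$. ∎

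We can now prove the main result of this section.

**Theorem 3.5.** *Assume that problem (5) satisfies (H), and let $0<\varepsilon\le\frac12$. The procedure always stops, and its final set $Z$ satisfies*

$$
I_Z(w)\subset\mathcal F(w)+\mathbb R^s_+\subset O_Z(w)\subset I_Z(w)-\varepsilon e\qquad\text{for all }w\in\mathbb B.
\tag{21}
$$

*Whatever choices are made in step 2, the cardinality of $Z$ is bounded by a function of the initial random points whose expectation is at most $Cn(\varepsilon)$.*

*Proof.* If the procedure stops, (21) follows from (8). Put $\eta=\varepsilon/5$.

**Step 1: the function $\psi$.** For $\lambda\in\Lambda$ and $w\in\mathbb R^m$ define

$$
\bar v(\lambda,w)=\min_{w'\in2\mathbb B}\{v(\lambda,w')+\|w-w'\|\},\qquad
\tilde v(\lambda,w)=\bar v(\lambda,w)+2(\|w\|-1)_+ .
$$

The function $\bar v(\lambda,\cdot)$ is nonnegative, convex and 1-Lipschitz. It equals $v(\lambda,\cdot)$ on $2\mathbb B$.

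Use $\lambda'=(\lambda_1,\dots,\lambda_d)$ as coordinates on $\Lambda$. By (H), $\tilde v(\cdot,w)$ is an infimum of affine functions of $\lambda'$ with slopes in $[-1,1]^d$. So it is concave and continuous, and at every point it has a supergradient in $[-1,1]^d$. Put

$$
\psi(\xi,w)=\max_{\lambda\in\Lambda}\big\{\tilde v(\lambda,w)+\langle\lambda',\xi\rangle-\tfrac12\|\lambda'\|^2\big\}.
$$

Properties (P1) and (P2) are clear. The function $\psi(\xi,w)-\frac12\|\xi\|^2$ is the maximum over $\lambda$ of $\tilde v(\lambda,w)-\frac12\|\xi-\lambda'\|^2$, which is jointly concave in $(\lambda,\xi)$. It is therefore concave in $\xi$, and (P3) follows.

Given $\lambda\in\Lambda$ and $w\in\mathbb B$, take a supergradient $q$ as above and put $\xi=\lambda'-q$. Then $a(\lambda,w):=(\xi,w)$ lies in $\Xi$, and $\lambda$ attains the maximum defining $\psi(\xi,w)$. Consequently,

$$
\tilde v(\lambda,w+h)+\tilde v(\lambda,w-h)-2\tilde v(\lambda,w)\le\eta\qquad\text{for }h\in S_\eta(a(\lambda,w)).
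\tag{22}
$$

Both summands of $\tilde v$ are convex, so each satisfies (22) separately. For the second summand this implies $w+S_\eta(a(\lambda,w))\subset2\mathbb B$. Put

$$
R(\lambda,w)=w+\tfrac12S_\eta(a(\lambda,w)).
$$

**Step 2: each added point has an empty region.** We claim that when $w$ is added to the current set $Z$, there is $\lambda\in\Lambda_+$ with $R(\lambda,w)\cap Z=\emptyset$.

Suppose otherwise. Fix any $\lambda\in\Lambda_+$, omit it from the notation, and take $\bar w=w+h\in R(\lambda,w)\cap Z$. Let $p$ be a subgradient of $v$ at $\bar w$. By Lemma 2.1, convexity and (22), every $y\in O_Z(w)$ satisfies

$$
\langle\lambda,y\rangle\ge v(\bar w)-\langle p,h\rangle\ge2v(w+h)-v(w+2h)\ge3v(w)-v(w-2h)-v(w+2h)\ge v(w)-\eta .
$$

By (8), $U_Z\le v+\Gamma_Z$ on $\mathbb B$. Since $U_Z-\bar v$ is 2-Lipschitz, $U_Z\le\tilde v+\Gamma_Z$ on all of $\mathbb R^m$. Moreover, $U_Z(\bar w)=v(\bar w)\le\tilde v(\bar w)$. Hence

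$$
U_Z(w)\le\tfrac12\tilde v(w+h)+\tfrac12\tilde v(w-h)+\tfrac12\Gamma_Z\le v(w)+\tfrac14\eta+\tfrac12\Gamma_Z .
$$

These two estimates hold for every $\lambda\in\Lambda_+$. As $\Gamma_Z>5\eta$, they give

$$
\gamma_Z(w)\le\tfrac54\eta+\tfrac12\Gamma_Z<\tfrac34\Gamma_Z,
$$

contrary to the choice of $w$. This proves the claim. By (9), the added points are $\eta/12$-separated, so the procedure stops.

**Step 3: counting.** Take the families of Lemma 3.4. Fix $H\in\mathcal H_j$ and put $\tau=\max\{1,c_02^j\}$.

Every convex body $R\supset H$ with $|R|\ge\tau|H|$ contains a convex body $R'\supset H$ of volume exactly $\tau|H|$, of the form $(1-\alpha)H+\alpha R$. The convex hull of $\mathbb B$ and a point $p$ has volume at least $c\|p\|$. By affine invariance, $R'$ therefore lies in the $C\tau$-fold dilate of the John ellipsoid of $H$. Apply Lemma 2.2 to this dilate. We obtain at most $\exp(C(j+1))$ simplices, each of volume at least $c2^j|H|$, such that every $R$ as above contains one of them.

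Call the pair $(j,H)$ *missed* if one of these simplices lies in $2\mathbb B$ and contains no initial random point. The probability of this event is at most

$$
\min\big\{1,\exp\big(C(j+1)-c2^j|H|\,n(\varepsilon)\big)\big\}\le\frac{C(j+1)}{2^j|H|\,n(\varepsilon)} .
$$

Here we used $\min\{1,\exp(\alpha-\beta)\}\le2\alpha/\beta$ for $\alpha\ge1$ and $\beta>0$. By (16), the expected number of missed pairs is at most

$$
\frac{Cn(\eta)^2}{n(\varepsilon)}\sum_{j\ge0}\frac{(j+2)^{4m+1}}{2^j}\le Cn(\varepsilon).
$$

To each added point $w$, attach a weight $\lambda$ from Step 2 and a pair $(j,H)$ satisfying (17) for $a(\lambda,w)$. This pair is missed, because $R(\lambda,w)\subset2\mathbb B$ contains no initial point. Two added points cannot receive the same pair, since the earlier one would lie in $H$, and hence in the empty region of the later one. So the number of added points is at most the number of missed pairs. ∎

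## 4. Recovery of the extremum multifunction in a multi-objective parametric discrete optimal control problem

We return to problem (2)–(4) and impose two assumptions.

**(A1)** The sets $C_0,\Omega_0,\dots,\Omega_{N-1}$ are compact.

**(A2)** For each $w\in3\mathbb B$ there is an admissible pair $(x,u)$, and every admissible pair has $f(x,u,w)\in[0,1]^s$.

Other radii and cost ranges reduce to these by scaling.

A *local method* selects nominal parameters one after another, adaptively and possibly at random. At each of them it learns the germ of $\mathcal F$, which determines the front and its derivatives of every kind and order. It has no other access to the problem. Finally it returns a multifunction $\widehat{\mathcal F}$. The method is *$\varepsilon$-accurate* if, for every problem satisfying (A1) and (A2), with probability at least $2/3$,

$$
\operatorname{dist}_+(\widehat{\mathcal F}(w),\mathcal F(w))\le\varepsilon\qquad\text{for all }w\in\mathbb B.
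$$

Our main result is the following.

**Theorem 4.1.** *There are $c,C,\varepsilon_0>0$, depending only on $m$ and $s$, such that the following statements hold for every horizon $N\ge1$ and every $0<\varepsilon\le\varepsilon_0$.*

*(i) For every problem (2)–(4) satisfying (A1) and (A2), the procedure of Section 3 uses at most $Cn(\varepsilon)$ nominal parameters in expectation and always ends with the enclosure (21). In particular, some set of at most $Cn(\varepsilon)$ parameters satisfies (21).*

*(ii) There is a problem $(\mathcal P)$, depending on $\varepsilon$, that has linear costs and polyhedral constraints, satisfies (A1) and (A2), and has the following property. For every set $Z$ of fewer than $cn(\varepsilon)$ parameters, there is a second problem of the same kind whose extremum multifunction $\mathcal F'$ equals $\mathcal F$ on a neighborhood of $Z$, although $\operatorname{dist}_+(\mathcal F(w),\mathcal F'(w))>2\varepsilon$ for some $w\in\mathbb B$.*

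*(iii) On $(\mathcal P)$, every $\varepsilon$-accurate local method uses at least $cn(\varepsilon)$ nominal parameters in expectation.*

For the lower bound, we place a kink over each point of a fine parameter grid. Kinks over neighboring parameters have to lie far apart along the front. The next lemma arranges this.

**Lemma 4.2.** *For every sufficiently small $\delta>0$ there are $r,\theta\in(0,1]$ and points $\xi_\nu\in[0,1]^d$, $\nu\in\mathbb Z^m$, such that $\theta r\ge\delta$, $r^{-m}\ge cn(\delta)$, and*

$$
r^2\|\nu-\nu'\|^2+\|\xi_\nu-\xi_{\nu'}\|^2\ge\theta r\|\nu-\nu'\|_\infty\qquad(\nu,\nu'\in\mathbb Z^m).
\tag{23}
$$

*Proof.* If $d=0$, take $r=\theta=\sqrt\delta$.

Let $d\ge1$, and put $q=2^d$ and $\beta=2^m$. Fix a bijection $\pi:\{0,\dots,q-1\}^m\to\{0,\dots,\beta-1\}^d$. Define

$$
D_0=0,\qquad\sigma_l=D_l+q^{(l+1)/2},\qquad D_{l+1}=D_l+(\beta-1)\sigma_l .
$$

For $k\ge1$,

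$$
D_k=(\beta-1)\sum_{l=1}^k\beta^{k-l}q^{l/2}\asymp
\begin{cases}
\beta^k,&d<2m,\\
k\,q^{k/2},&d=2m,\\
q^{k/2},&d>2m.
\end{cases}
\tag{24}
$$

Let $k$ be the largest integer with $2\delta D_k^2\le1$. Then $D_k\asymp\delta^{-1/2}$. Put

$$
L=q^k,\qquad r=\frac1{D_k\sqrt L},\qquad\theta=\frac{\sqrt L}{2D_k}.
$$

Since $D_k\ge\sqrt L$, we have $r,\theta\le1$. Also $\theta r=1/(2D_k^2)\ge\delta$. In the three cases of (24), $\sqrt L$ has order $\delta^{-d/(4m)}$, $\delta^{-1/2}/\log(1/\delta)$ and $\delta^{-1/2}$, respectively. Thus $r^{-m}\asymp n(\delta)$.

Write the residue of $\nu$ modulo $L$ as $\bar\nu=\sum_{l<k}q^l\nu^{(l)}$, with digits $\nu^{(l)}\in\{0,\dots,q-1\}^m$. Put

$$
\xi_\nu=D_k^{-1}\sum_{l<k}\sigma_l\,\pi(\nu^{(l)})\in[0,1]^d .
$$

If $\|\nu-\nu'\|_\infty\ge L/2$, the first term of (23) suffices, because $r^2L/2=\theta r$.

Suppose that $0<\|\nu-\nu'\|_\infty<L/2$. Let $l$ be the highest position at which the digits differ. Then $\|\nu-\nu'\|_\infty\le\|\bar\nu-\bar\nu'\|_\infty<q^{l+1}$. The lower digits change each coordinate of $D_k\xi_\nu$ by at most $D_l$. Hence

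$$
D_k\|\xi_\nu-\xi_{\nu'}\|\ge\sigma_l-D_l=q^{(l+1)/2},
$$

and the second term of (23) suffices. ∎

*Proof of Theorem 4.1.* (i) By (A1), the set of admissible pairs is compact for each $w$. With (A2), this gives (H). Theorem 3.5 now applies.

(ii) Apply Lemma 4.2 with a number $\delta$ to be chosen below. Put $G=\{\nu\in\mathbb Z^m:r\nu\in\mathbb B\}$. This set has at least $cn(\delta)$ elements. For $\nu\in G$ define

$$
\ell_\nu(\omega,\xi)=2\langle r\nu,\omega\rangle+2\langle\xi_\nu,\xi\rangle-\|r\nu\|^2-\|\xi_\nu\|^2,
$$

$$
\phi=\max_{\nu\in G}\{\ell_\nu+\theta\|\omega-r\nu\|_\infty\},\qquad\phi_\nu=\max\{\phi,\ \ell_\nu+\theta r/3\}.
$$

The functions $\phi$ and $\phi_\nu$ are convex and piecewise linear. On $[-3,3]^m\times[0,1]^d$ their absolute values are bounded by a constant $\kappa>0$ that depends only on $m$ and $s$. We have

$$
\ell_\nu(r\nu,\xi_\nu)-\ell_{\nu'}(r\nu,\xi_\nu)=r^2\|\nu-\nu'\|^2+\|\xi_\nu-\xi_{\nu'}\|^2 .
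$$

So (23) gives

$$
\phi(r\nu,\xi_\nu)=\ell_\nu(r\nu,\xi_\nu)=:t_\nu .
\tag{25}
$$

Problem $(\mathcal P)$ has states in $\mathbb R^m$, endpoint sets $C_0=C_N=\{0\}$ and disturbance sequences $(w,0,\dots,0)$. Its first control $u_0=(\omega,\xi,t)$ ranges over the polytope

$$
\Omega_0=\{(\omega,\xi,t):\omega\in[-3,3]^m,\ \xi\in[0,1]^d,\ \phi(\omega,\xi)\le t\le\kappa\}.
$$

The later controls are zero. The state equations are $x_1=x_0+\omega-w$ and $x_{k+1}=x_k$ for $k\ge1$. Thus admissibility forces $\omega=w$. The cost vector is

$$
f=\Big(1-\xi^1,\dots,1-\xi^d,\ \frac{t+\kappa}{2\kappa}\Big),
$$

which becomes linear after a translation of $(\xi,t)$. Let $(\mathcal P_\nu)$ be the same problem with $\phi_\nu$ in place of $\phi$, and let $\mathcal F_\nu$ be its extremum multifunction. All these problems satisfy (A1) and (A2).

The closed cubes $Q_\nu=\{w:\|w-r\nu\|_\infty\le r/3\}$ are pairwise disjoint. If $\omega\notin Q_\nu$, then $\phi_\nu(\omega,\cdot)=\phi(\omega,\cdot)$. Hence $\mathcal F_\nu=\mathcal F$ outside $Q_\nu$.

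Now let $w=r\nu$. By (25), the control $(r\nu,\xi_\nu,t_\nu)$ is admissible for $(\mathcal P)$. Let $y$ be its cost vector. Suppose that an admissible control $(r\nu,\xi,t)$ of $(\mathcal P_\nu)$ has cost at most $y+\sigma e$, where $\sigma\ge0$. Then $\xi^i\ge\xi^i_\nu-\sigma$ for all $i$, and

$$
t_\nu+2\kappa\sigma\ge t\ge\ell_\nu(r\nu,\xi)+\theta r/3\ge t_\nu-2d\sigma+\delta/3 .
$$

Therefore

$$
\operatorname{dist}_+(\mathcal F(r\nu),\mathcal F_\nu(r\nu))\ge\frac{\delta}{6(\kappa+d)} .
$$

Choose $\delta=13(\kappa+d)\varepsilon$. Then this distance exceeds $2\varepsilon$, and $n(\delta)\asymp n(\varepsilon)$. A set $Z$ with fewer elements than $G$ misses some cube $Q_\nu$, and $(\mathcal P_\nu)$ is the required second problem.

(iii) Run the method on $(\mathcal P)$ and on $(\mathcal P_\nu)$ with the same random choices. With probability at least $1/3$ both runs succeed. Their outputs must then differ, by the triangle inequality. The two runs coincide until a parameter in $Q_\nu$ is selected. So the run on $(\mathcal P)$ visits $Q_\nu$ with probability at least $1/3$. Summing over the disjoint cubes $Q_\nu$, $\nu\in G$, completes the proof. ∎

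We end with an illustration of Theorem 4.1.

**Example 4.3.** Consider a storage problem with an uncertain constant demand $w\in\mathbb R$:

$$
x_{k+1}=x_k+\frac{u_k-w}{N},\qquad x_0=x_N=0,\qquad -3\le u_k\le3 .
$$

Let $f^i=\frac1N\sum_{k<N}g^i_k(x_k,u_k)$, where the $g^i_k$ are finite convex functions with values in $[0,1]$ on $[-6,6]\times[-3,3]$. For $w\in[-3,3]$, the control $u_k=w$ is admissible and every admissible path stays in $[-6,6]$. So (A1) and (A2) hold with $m=1$.

By Theorem 4.1(i), all fronts for $w\in[-1,1]$ are enclosed to accuracy $\varepsilon$ with the following expected numbers of nominal demands. The constants depend neither on $N$ nor on the functions $g_k^i$.

| Objectives | $s=1$ | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|---|
| Nominal demands | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-3/4})$ | $O\big(1/(\varepsilon\log(1/\varepsilon))\big)$ | $O(\varepsilon^{-1})$ |

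By parts (ii) and (iii), none of these orders can be improved over the class of all one-parameter problems satisfying (A1) and (A2).
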